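\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{X}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\eps}{\varepsilon}

\title{The Optimal Weight Exponent for $\ell_1$-Penalized\\ Mixture Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Lasso for finite mixtures of regressions of St\"adler, B\"uhlmann and van de Geer weights the penalty of each component by a power $\pi_r^\gamma$ of its mixing proportion. The values $\gamma=0,1/2,1$ were proposed. The high-dimensional theory was developed for $\gamma=0$, and $\gamma=1$ was preferred in simulations. We show that $\gamma$ determines the rate of convergence. Consider $s$-sparse mixtures with Gaussian design whose components are distinguishable but may be arbitrarily rare. With the best tuning parameter, the worst-case squared Hellinger loss is of exact order
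\[
(s\log p/n)^{1/(2\max\{\gamma,\,1-\gamma\})},\qquad 0\le\gamma\le1 .
\]
Thus $\gamma=1/2$ is minimax optimal and no other exponent is, while $\gamma=0$ and $\gamma=1$ both attain only the square root of the optimal rate. The lower bounds hold for all tuning parameters simultaneously. The upper bounds need no constraints on the fitted parameters and allow too many fitted components. We also show that for $\gamma>1/2$ the usual tuning of order $\sqrt{\log p/n}$ can be inconsistent, and that the criterion is bounded from below exactly when $\gamma\le1$.
\end{abstract}

\section{Introduction}

A finite mixture of regressions (FMR) describes a population made up of subgroups, each with its own regression equation. The subgroups often differ greatly in size. With many covariates, one must therefore decide how strongly to regularize a small component in comparison with a large one.

St\"adler, B\"uhlmann and van de Geer (2010) express this decision through the exponent $\gamma$ in the penalty
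\[
\lambda\sum_{r=1}^k\pi_r^\gamma\,\|\beta_r\|_1/\sigma_r .
\]
They consider $\gamma\in\{0,1/2,1\}$, the last value going back to Khalili and Chen (2007). Their asymptotics for fixed $p$ are the same for all three values, and their oracle inequality for $p\gg n$ covers $\gamma=0$. Their simulations use $\gamma=1$ by default, since it did slightly better on unbalanced data. We ask whether the choice matters for the rate of convergence once $\lambda$ is tuned optimally.

It does. With $\eps_n=s\log p/n$, the best worst-case rates for $\gamma=0$, $1/2$ and $1$ are $\sqrt{\eps_n}$, $\eps_n$ and $\sqrt{\eps_n}$, and Corollary \ref{cor:rate} gives the exact rate for every $\gamma\in[0,1]$. The reason is that a component of weight $\pi$ needs a penalty level of order $\sqrt{\pi\log p/n}$. For $\gamma<1/2$, any $\lambda$ that controls the large components penalizes the small ones too much. For $\gamma>1/2$, the small components interpolate noise unless $\lambda$ is so large that the large components are biased.

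The closest precedent is St\"adler and Mukherjee (2013). They use square-root weights in hidden Markov models, motivated by an analogy with the Lasso on a sample of size $n\pi$. Our results prove the corresponding principle for FMR models and quantify the cost of departing from it.

The high-dimensional theory known to us does not distinguish between exponents in this way. For $\gamma=0$, van de Geer (2013) removes the superfluous logarithms from the original oracle inequality, under Lipschitz and margin conditions. Meynet (2013), Devijver (2015) and Nguyen et al.\ (2020) prove slow-rate inequalities on bounded parameter sets. Wang, Zhang and Mai (2023) obtain nearly optimal rates for a suitably initialized penalized EM algorithm. Khalili et al.\ (2026) allow too many components, for fixed $p$ and a compact parameter set, and add a penalty that keeps the weights away from zero. Here neither the true nor the fitted weights and variances are bounded away from zero. For $\gamma=1/2$ we still obtain the minimax rate, with an explicit $\lambda$ that depends only on $n$ and $p$.

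Our results concern global minimization of a non-convex criterion. We make no claim about what a particular algorithm computes.

Section \ref{sec:model} introduces the estimator and settles when its criterion is bounded. Section \ref{sec:upper} derives oracle inequalities, and Section \ref{sec:lower} gives the matching lower bounds. All proofs are in the appendices.

\section{The model and the penalized estimator}\label{sec:model}

\subsection{Setting and notation}

Let $G$ be the standard normal density and put $g_{\rho,\phi}(x,y)=\rho\,G(\rho y-x^T\phi)$. This is the Gaussian regression with $\sigma=1/\rho$ and $\beta=\phi/\rho$. Let $\Theta_k$ be the set of all $\theta=(\pi_r,\rho_r,\phi_r)_{r\le k}$ with $\pi_r>0$, $\sum_r\pi_r=1$, $\rho_r>0$ and $\phi_r\in\R^p$, and write
\[
f_\theta=\sum_{r=1}^k\pi_r\,g_{\rho_r,\phi_r}.
\]
We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, where $X\sim\mathcal N(0,\Sigma)$ with $\max_j\Sigma_{jj}\le1$. The conditional density of $Y$ is $f_0=f_{\theta_0}$, where $\theta_0=(\pi_j^0,\rho_j^0,\phi_j^0)_{j\le k_0}\in\Theta_{k_0}$ for some unknown $k_0\le k$. For a sparsity level $s\ge1$, set
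\[
\lambda_0=\sqrt{\log p/n},\qquad \eps_n=s\lambda_0^2 .
\]
We always assume that $p\ge n$, $\eps_n\le1$ and $\|\phi_j^0\|_1\le p$. Positive constants $c,C$ may change from line to line. They depend only on $k$, $\gamma$ and the constant $\delta$ of Section \ref{sec:margin}, and $n$ is assumed to exceed such a constant. The Euclidean norm is $\|\cdot\|$.

Integrals are taken with respect to the law of $X$ times Lebesgue measure. For nonnegative integrable functions, not necessarily of mass one, define
\[
h^2(f,g)=\int(\sqrt f-\sqrt g)^2,\qquad
L(f)=\frac1n\sum_{i=1}^n\log\frac{f}{f_0}(X_i,Y_i).
\]
Our loss is $h^2(\theta)=h^2(f_\theta,f_0)$. It is at most the Kullback--Leibler excess risk, so our lower bounds hold for that risk too.

\subsection{The criterion and its boundedness}

For $\lambda>0$ and $\gamma\ge0$, the criterion is
\[
M(\theta)=-\frac1n\sum_{i=1}^n\log f_\theta(X_i,Y_i)+\lambda\pen(\theta),
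\qquad \pen(\theta)=\sum_{r}\pi_r^\gamma\|\phi_r\|_1 .
\]
For $A\subset\{1,\dots,p\}$, we write $\pen_A(\theta)=\sum_r\pi_r^\gamma\|\phi_{r,A}\|_1$ for the penalty on the coordinates in $A$. St\"adler et al.\ (2010) show that $M$ is bounded from below for $\gamma=0$, and conjecture the same for $\gamma=1/2$ and $1$.

\begin{proposition}\label{prop:bounded}
Let $k\ge2$, and suppose that all $Y_i$ and all $X_i$ are nonzero. Then $M$ is bounded from below on $\Theta_k$ if and only if $\gamma\le1$.
\end{proposition}

From now on $0\le\gamma\le1$. Since $\Theta_k$ is not compact, we do not assume that the infimum is attained. We call $\theta\in\Theta_k$ a \emph{near-minimizer} if $M(\theta)\le\inf_{\Theta_k}M+\lambda_0^2$, and $(\theta^{(m)})$ a \emph{minimizing sequence} if $M(\theta^{(m)})\to\inf_{\Theta_k}M$. The upper bounds on the loss hold for all near-minimizers and the lower bounds along all minimizing sequences. Both therefore apply to every minimizing sequence, and in particular to every global minimizer.

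Adding components with $\phi_r=0$ and vanishing weight shows that $\inf_{\Theta_k}M\le M(\theta)$ also when $\theta$ has fewer than $k$ components. Hence every near-minimizer satisfies
\begin{equation}\label{eq:basic}
\lambda\pen(\theta)\le L(f_\theta)+\lambda\pen(\theta_0)+\lambda_0^2 .
\end{equation}

\section{Oracle inequalities without parameter constraints}\label{sec:upper}

\subsection{The likelihood process}

The first result bounds the likelihood that a component can gain by fitting noise. It requires no identifiability or eigenvalue condition.

\begin{theorem}[Uniform likelihood bound]\label{th:process}
Fix $S\subset\{1,\dots,p\}$, possibly empty, and put
\[
\psi_r=\min\Big\{\lambda_0\sqrt{\pi_r}\,\|\phi_{r,S^c}\|_1,\ \big(\lambda_0\pi_r\|\phi_{r,S^c}\|_1\big)^{2/3}\Big\}.
\]
With probability at least $1-C/n$, every $\theta\in\Theta_k$ with $\sum_r\pi_r\|\phi_r\|_1\le p^2$ satisfies
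\[
L(f_\theta)+\tfrac12h^2(\theta)\le16\sum_{r=1}^k\psi_r+C(|S|+1)\lambda_0^2 .
\]
On the same event, every near-minimizer for any $\lambda\ge\lambda_0$ satisfies $\sum_r\pi_r\|\phi_r\|_1\le p^2$.
\end{theorem}

The first term in $\psi_r$ is the source of the exponent $1/2$. The proof, in Appendix \ref{app:process}, builds on the likelihood inequality of Barron and Cover (1991) and on Maurey's sampling argument (Pisier, 1981). These were combined for $\ell_1$-penalties by Barron et al.\ (2008) and Chatterjee and Barron (2014). We add two steps: each component is first dominated by a wider one, and the sampling error is then paid for with extra mass. Both steps act pointwise on the density, so no Lipschitz bound on the log-likelihood is needed.

\subsection{The margin for rare components}\label{sec:margin}

Fix $\delta\in(0,1]$. For two components, true or fitted, let
\[
D(l,j)^2=(\sigma_l-\sigma_j)^2+(\beta_l-\beta_j)^T\Sigma(\beta_l-\beta_j).
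\]
Write $g_j^0$ for the $j$th true component density and $\tau_j^0=\pi_j^0g_j^0/f_0$ for its posterior probability.

\begin{condition}[Design and sparsity]
The smallest eigenvalue of $\Sigma$ is at least $\delta$. All $\phi_j^0$ vanish outside a set $S$ with $|S|\le s$, and $\|\phi_j^0\|\le1/\delta$.
\end{condition}

\begin{condition}[Distinct components]
Any two true components $i\ne j$ satisfy $D(i,j)\ge\delta\max\{\sigma_i^0,\sigma_j^0\}$.
\end{condition}

\begin{condition}[Visible components]
For every $j\le k_0$ we have $\int\tau_j^0\,g_j^0\ge\delta$.
\end{condition}

Condition 3 says that an observation from component $j$ receives, on average, posterior probability at least $\delta$ for its own label. By the Cauchy--Schwarz inequality the integral is at least $\pi_j^0$, so the condition restricts only rare components. It allows arbitrarily small weights, and none of the conditions bounds the variances or their ratios.

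\begin{lemma}\label{lem:margin}
Assume Conditions 1--3. For every $\theta\in\Theta_k$ there are disjoint sets $\mathcal C_1,\dots,\mathcal C_{k_0}\subset\{1,\dots,k\}$ such that, whenever $h_j:=h(\theta)/(\pi_j^0)^{1/2}\le1$,
\[
\Big|\sum_{r\in\mathcal C_j}\frac{\pi_r}{\pi_j^0}-1\Big|
+\Big|\sum_{r\in\mathcal C_j}\frac{\pi_r\rho_r}{\pi_j^0\rho_j^0}-1\Big|
+\Big\|\sum_{r\in\mathcal C_j}\frac{\pi_r}{\pi_j^0}\phi_r-\phi_j^0\Big\|\le Ch_j .
\]
\end{lemma}

Do, Do and Nguyen (2022) prove inverse bounds for over-fitted regression mixtures around a fixed true parameter. We need a constant that is independent of the dimension, the weights and the variances. Appendix \ref{app:margin} obtains one by restricting the densities to a ray and applying annihilating polynomials, as in Prony's method and the moment comparisons of Wu and Yang (2020).

\subsection{Oracle result for all exponents}

For $\gamma>1/2$, define
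\[
\pi_*=(\lambda_0/\lambda)^{2/(2\gamma-1)} .
\]
This is the weight below which the penalty level $\lambda\pi^\gamma$ is smaller than $\lambda_0\sqrt\pi$. For $\gamma\le1/2$ we put $\pi_*=0$.

\begin{theorem}[Oracle result]\label{th:oracle}
Assume Conditions 1--3. With probability at least $1-C/n$, for all $\lambda\ge32\lambda_0$ and all near-minimizers $\theta$,
\[
h^2(\theta)+\lambda\pen_{S^c}(\theta)\le
\begin{cases}
C\,(s\lambda^2)^{1/(2-2\gamma)}&\text{if }0\le\gamma\le1/2,\\[2pt]
C\,(s\lambda^2+\pi_*)&\text{if }1/2<\gamma\le1 .
\end{cases}
\]
\end{theorem}

For $\gamma=1/2$ and $\lambda=32\lambda_0$, the loss is at most $C\eps_n$, however unbalanced the mixture is. Lemma \ref{lem:margin} turns this into a bound for each component. If $\pi_j^0\ge C\eps_n$, the average $\bar\phi_j$ of the fitted $\phi_r$ over $\mathcal C_j$, with weights proportional to $\pi_r$, satisfies
\[
\|\bar\phi_j-\phi_j^0\|^2\le C\,\frac{s\log p}{n\pi_j^0}.
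\]
This is the rate of a separately tuned Lasso on the observations of component $j$ with known labels. We have not optimized the constant $32$.

\begin{remark}\label{rem:balanced}
Suppose that $k_0=k$, that all true weights exceed a fixed $\pi_{\min}>0$, and that $\eps_n\to0$. Then every $\gamma\in[0,1]$ attains the rate $\eps_n$ when $\lambda$ is a large multiple of $\lambda_0$, with constants depending on $\pi_{\min}$. This agrees with the similar performance of the three exponents in Simulation 4 of St\"adler et al.\ (2010), where $k$ is known and the weights are at least $0.3$.
\end{remark}

\section{Lower bounds for every tuning parameter}\label{sec:lower}

Throughout this section $\Sigma=I$, $k\ge2$, $p\ge n^2$ and $n\to\infty$.

\subsection{Mixtures with rare components}

Let $\phi^*$ have $s$ entries equal to $s^{-1/2}$ and all others zero. For small $\alpha>0$, define the true parameter $\theta^\alpha\in\Theta_k$ by $\phi_j^0=\phi^*$ for all $j$, and
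\[
\pi_1^0=1-(k-1)\alpha,\quad \sigma_1^0=1,\qquad
\pi_j^0=\alpha,\quad\sigma_j^0=j\alpha\quad(2\le j\le k).
\]
The rare components are narrow peaks whose heights are comparable to that of the main component. For $\alpha\le1/(2k)$, Conditions 1--3 hold with $\delta=1/(2k^2)$; see Appendix \ref{app:window}. The fitted number of components is the correct one.

\begin{theorem}[Necessary range for $\lambda$]\label{th:window}
There are constants $\alpha_0,c,C>0$ with the following property. Let $\theta_0=\theta^\alpha$, where $\alpha=\alpha_n\le\alpha_0$ and $n\alpha\to\infty$. With probability tending to one, every $\lambda>0$ that admits a minimizing sequence with $\liminf_mh^2(\theta^{(m)})<c\alpha$ satisfies
\begin{alignat*}{2}
c\lambda_0&\le\lambda\le C\alpha^{1-\gamma}/\sqrt s&\qquad&\text{if }0\le\gamma\le1/2,\\
c\lambda_0\,\alpha^{1/2-\gamma}&\le\lambda\le C\alpha^{1/2}/\sqrt s&&\text{if }1/2<\gamma\le1 .
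\end{alignat*}
\end{theorem}

The two ends of the range resemble the noise barrier and the large signal bias of the ordinary Lasso (Bellec, 2018). In a mixture they are imposed by different components, and the large and small components exchange roles at $\gamma=1/2$. For $\gamma>1/2$, the upper end comes from the upward bias of the fitted variance, which Sun and Zhang (2010) discuss for a single regression.

\subsection{The exact rate}

The range in Theorem \ref{th:window} is empty when $\alpha$ is a small multiple of
\[
\eps_{n,\gamma}=\eps_n^{\,1/(2\max\{\gamma,\,1-\gamma\})} .
\]
This gives our main result.

\begin{corollary}[Exact rate]\label{cor:rate}
Let $\delta\le1/(2k^2)$, $\eps_n\to0$ and $0\le\gamma\le1$.
\begin{enumerate}
\item[(i)] Take $\lambda=32\lambda_0\,\eps_{n,\gamma}^{-(\gamma-1/2)_+}$. For every $\theta_0$ satisfying Conditions 1--3, with probability at least $1-C/n$, all near-minimizers have $h^2(\theta)\le C\eps_{n,\gamma}$.
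\item[(ii)] There is a sequence of parameters $\theta_0$ satisfying Conditions 1--3 such that, with probability tending to one, $\liminf_mh^2(\theta^{(m)})\ge c\eps_{n,\gamma}$ for all $\lambda>0$ and all minimizing sequences.
\end{enumerate}
\end{corollary}

Part (ii) holds for all $\lambda$ on a single event. It therefore covers cross-validation, BIC, and even a choice of $\lambda$ that uses $\theta_0$.

The class contains all $s$-sparse linear regressions with $\sigma=1$ and $\|\beta\|\le1$. On these, $h^2$ is equivalent to the squared Euclidean distance, and the standard Fano argument gives a minimax lower bound of order $s\log(p/s)/n\asymp\eps_n$ (Raskutti, Wainwright and Yu, 2011). Hence $\gamma=1/2$ is minimax optimal among all estimators, and it is the only exponent with this property.

Taking $\alpha$ fixed in Theorem \ref{th:window} gives a second consequence.

\begin{corollary}[Inconsistency]\label{cor:incons}
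Let $\gamma>1/2$ and $A>0$. There are a constant $c_A>0$ and a fixed $k$-component mixture with one active covariate such that, with probability tending to one, $\liminf_mh^2(\theta^{(m)})\ge c_A$ for all $\lambda\le A\sqrt{\log p/n}$ and all minimizing sequences.
\end{corollary}

\subsection{Homogeneous data}

The term $\pi_*$ in Theorem \ref{th:oracle} is needed even when there is no rare subgroup, because the estimator creates one.

\begin{proposition}\label{prop:noise}
Let $Y\sim\mathcal N(0,1)$ be independent of $X$, and let $\gamma>1/2$. Suppose that $\lambda=\lambda_n\ge32\lambda_0$ and $\pi_*/\lambda_0^2\to\infty$. With probability tending to one, every near-minimizer has a component with $\pi_r\le C\pi_*$ and $\lambda\pi_r^\gamma\|\phi_r\|_1\ge c\pi_*$.
\end{proposition}

If $\lambda\ge32\lambda_0$ is a fixed multiple of $\lambda_0$ and $\lambda_0\to0$, then $\pen(\theta)$ is therefore at least of order $1/\lambda_0$, although all true coefficients vanish. For $\gamma=1/2$, Theorem \ref{th:oracle} gives $\pen(\theta)=O(\lambda_0)$ on the same data.

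\section{Discussion}

The exponent $\gamma$ cannot be compensated for by tuning $\lambda$. Square-root weights regularize all components at the right level at once, and they make constraints on the fitted weights and variances unnecessary. Every other exponent loses a power of $s\log p/n$ in the worst case.

These conclusions have limits. We treat Gaussian random design without an intercept, and our upper bounds are in Hellinger distance and not in Kullback--Leibler divergence. The least favorable mixtures have narrow rare components, so they do not describe models with a known lower bound on the variances. Conditions 2 and 3 exclude nearly coincident components, as well as rare components hidden inside large ones. We have not determined the rates in those situations.

\appendix

\section{Proof for Section \ref{sec:model}}

\subsection{Proof of Proposition \ref{prop:bounded}}

With $e=\rho y-x^T\phi$, we have $|y|g_{\rho,\phi}(x,y)\le(|e|+|x^T\phi|)G(e)\le1+\|x\|_\infty\|\phi\|_1$. If $\gamma\le1$, then $\pi_r\le\pi_r^\gamma$, and so
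\begin{equation}\label{eq:envelope}
|y|f_\theta(x,y)\le1+\|x\|_\infty\pen(\theta).
\end{equation}
It follows that
\[
M(\theta)\ge n^{-1}\sum_i\log|Y_i|-\log\big(1+\max_i\|X_i\|_\infty\pen(\theta)\big)+\lambda\pen(\theta),
\]
which is bounded from below.

If $\gamma>1$, choose $\beta_1$ with $X_1^T\beta_1=Y_1$, and let $\pi_1=t$ and $\sigma_1=t^\gamma$. Keep the other components fixed, with weights $(1-t)/(k-1)$. As $t\to0$, the penalty stays bounded and all $f_\theta(X_i,Y_i)$ stay bounded away from zero, while $f_\theta(X_1,Y_1)\ge t^{1-\gamma}G(0)\to\infty$. \qed

\section{Proofs for Section \ref{sec:upper}}

\subsection{Proof of Theorem \ref{th:process}}\label{app:process}

We use the following elementary facts: $h$ is a metric; $h^2(\sum f_r,\sum g_r)\le\sum h^2(f_r,g_r)$; $h^2(f,g)\le\int(g-f)$ if $f\le g$; and $h^2(g_{\rho,\phi},g_{\rho,\phi'})\le\E[X^T(\phi-\phi')]^2/4$.

Let $J_i$ be the true label of observation $i$ and $\xi_i$ its standardized error. By a union bound, with probability at least $1-C/n$ we have for all $i$
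\[
\|X_i\|_\infty\le p,\qquad \pi^0_{J_i}\ge p^{-2},\qquad \xi_i^2\le4\log p,\qquad p^{-2}\le\rho^0_{J_i}|Y_i|\le p^3 .
\]
We work on this event, on which
\begin{equation}\label{eq:f0}
|Y_i|f_0(X_i,Y_i)\ge p^{-6}G(0).
\end{equation}
For a near-minimizer with $\lambda\ge\lambda_0\ge p^{-1/2}$, inequalities \eqref{eq:basic}--\eqref{eq:f0} give
\[
\pen(\theta)\le kp+\sqrt p\,\big\{2+6\log p+\log(1+p\pen(\theta))\big\}.
\]
Hence $\sum_r\pi_r\|\phi_r\|_1\le\pen(\theta)\le p^2$, which is the last assertion.

Now fix any $\theta$ with $\sum_r\pi_r\|\phi_r\|_1\le p^2$. Steps 1--3 treat one component, and we drop its index.

\emph{Step 1: widening.} Put
\[
a=\max\big\{\pi,\ (\lambda_0\pi\|\phi_{S^c}\|_1)^{2/3},\ 1/p\big\},\qquad
(\rho',\phi')=\frac\pi a(\rho,\phi),\qquad \ell=\|\phi'_{S^c}\|_1 .
\]
Then $\pi g_{\rho,\phi}\le a\,g_{\rho',\phi'}$ everywhere, because the two functions have the same center and height and the second is wider. Also $a\le p^2$ and $\|\phi'\|_1\le p^3$. If the second entry of the maximum exceeds $\pi$, then it equals $\psi$. It follows that
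\begin{equation}\label{eq:widen}
a-\pi\le\psi+1/p,\qquad \lambda_0\ell\le\sqrt a,\qquad \lambda_0\sqrt a\,\ell\le\psi .
\end{equation}

Call the component \emph{remote} if $|\log(\rho'/\rho_j^0)|>12\log p$ for all $j$. In that case each $\rho'|Y_i|$ is at most $p^{-9}$ or at least $p^{10}$, while $|X_i^T\phi'|\le p^4$. Either way $a|Y_i|g_{\rho',\phi'}(X_i,Y_i)\le p^{-7}G(0)$. By \eqref{eq:f0}, a remote component contributes at most $f_0/p$ to $f_\theta$ at every data point. Steps 2 and 3 concern the other components.

\emph{Step 2: sampling.} If $\ell=0$, put $N=v=0$, $V=0$ and $\tilde\phi=\phi'$. Otherwise let $N=\lceil2\sqrt a\,\ell/\lambda_0\rceil$ and $v=\ell^2/N$. By \eqref{eq:widen},
\begin{equation}\label{eq:Nv}
v\le1/2,\qquad av\le\psi/2,\qquad N\lambda_0^2\le2\psi+\lambda_0^2,\qquad N\le3p^3 .
\end{equation}
Draw $j_1,\dots,j_N$ independently from $S^c$ with probabilities $|\phi'_j|/\ell$, and let $\tilde\E$ denote expectation over these draws. With $\mathbf e_j$ the coordinate vectors, set
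\[
\tilde\phi=\phi'_S+\frac\ell N\sum_{m=1}^N\operatorname{sgn}(\phi'_{j_m})\mathbf e_{j_m},
\qquad V(x)=\frac1{2N}\sum_{m=1}^Nx_{j_m}^2 .
\]
For each $x$, the variable $x^T\tilde\phi$ has mean $x^T\phi'$ and variance at most $2v\,\tilde\E V(x)$. Since $\log g_{\rho',\phi}$ is quadratic in $\phi$, we obtain
\begin{equation}\label{eq:tilt}
\log g_{\rho',\phi'}\le\tilde\E\log\big(g_{\rho',\tilde\phi}\,e^{vV}\big)\quad\text{everywhere}.
\end{equation}
The variance bound also gives $\tilde\E h^2(g_{\rho',\phi'},g_{\rho',\tilde\phi})\le v/4$. For any outcome of the draws and $0\le u\le1/2$, Jensen's inequality gives
\begin{equation}\label{eq:mass}
\E e^{uV(X)}\le(1-u)^{-1/2}\le1+u .
\end{equation}

\emph{Step 3: rounding.} Let $\eta=p^{-3}$. Choose $t\in[(1-\eta)^2,1-\eta]$ so that $\rho''=t\rho'$ is an integer power of $1-\eta$. Obtain $\phi''$ from $t\tilde\phi$ by rounding its coordinates in $S$, and the step size $t\ell/N$ if $N>0$, to multiples of $p^{-10}$. Then $\|\phi''-t\tilde\phi\|_1\le p^{-6}$.

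For $\|x\|_\infty\le p$, the number $\zeta=x^T(\phi''-t\tilde\phi)$ satisfies $|\zeta|\le\eta$. By convexity, $(te-\zeta)^2\le te^2+\zeta^2/(1-t)\le e^2+\eta$ for all real $e$. Therefore $g_{\rho',\tilde\phi}\le(1+3\eta)g_{\rho'',\phi''}$ at every data point. Passing through $g_{t\rho',t\tilde\phi}$ also shows that $h^2(g_{\rho',\tilde\phi},g_{\rho'',\phi''})\le C\eta$.

Round $a(1+3\eta)$ up to a multiple $\bar a$ of $1/p$, and round $v$ up to a multiple $\bar v\le1/2$ of $\eta/2$. Define
\[
F_r=\bar a\,g_{\rho'',\phi''}\,e^{\bar vV}.
\]
By \eqref{eq:tilt}, $\log(\pi g_{\rho,\phi})\le\tilde\E\log F_r$ at every data point. By \eqref{eq:widen}, \eqref{eq:Nv} and \eqref{eq:mass},
\[
\textstyle\int F_r\le a+\frac12\psi+C/p\le\pi+\frac32\psi+C/p .
\]
Consider the chain $\pi g_{\rho,\phi}$, $ag_{\rho',\phi'}$, $ag_{\rho',\tilde\phi}$, $ag_{\rho'',\phi''}$, $F_r$. Up to terms $C/p$, its four links have expected squared lengths at most $\psi$, $\psi/8$, $0$ and $\psi/2$. Hence
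\[
\tilde\E h^2(\pi g_{\rho,\phi},F_r)\le\tfrac{13}2\psi+C/p .
\]

\emph{Step 4: the union bound.} Let $F=\sum F_r+(k/p)f_0$, summing over the components that are not remote. Let $\pi_{\rm rem}$ be the total weight of the remote ones, and put $\Psi=\sum_r\psi_r$. Convexity of $(u_r)\mapsto\log\sum e^{u_r}$ and the preceding bounds give
\begin{equation}\label{eq:F}
\begin{gathered}
L(f_\theta)\le\tilde\E L(F),\qquad
\textstyle\int F-1\le-\pi_{\rm rem}+\frac32\Psi+C/p,\\
\tilde\E h^2(f_\theta,F)\le\pi_{\rm rem}+\tfrac{13}2\Psi+C/p .
\end{gathered}
\end{equation}
Each $F_r$ is specified by its signed draws and by $|S|+5$ numbers, each taken from a deterministic set of size at most $p^C$. Thus the functions $F$ with $N_+$ draws in total lie in a deterministic family of size at most $p^{C(|S|+1)}(2p)^{N_+}$. For a fixed $F$,
\[
\E e^{nL(F)/2}=\Big(\int\sqrt{Ff_0}\Big)^n\le\exp\Big\{\frac n2\Big(\int F-1-h^2(F,f_0)\Big)\Big\}.
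\]
Apply Markov's inequality with error probability $p^{-C(|S|+1)-1-2N_+}$, and sum over all the families. With probability at least $1-2/p$, all their members satisfy
\[
L(F)+h^2(F,f_0)\le\int F-1+4N_+\lambda_0^2+C(|S|+1)\lambda_0^2 .
\]
Finally, $\frac12h^2(\theta)\le h^2(F,f_0)+h^2(f_\theta,F)$. Take $\tilde\E$ and insert \eqref{eq:Nv} and \eqref{eq:F}. The terms $\pi_{\rm rem}$ cancel, and the coefficient of $\Psi$ is $\frac32+8+\frac{13}2=16$. \qed

\subsection{Proof of Lemma \ref{lem:margin}}\label{app:margin}

Fix a true component $j$. Let $l$ range over all true and fitted components, of which there are at most $2k$, and drop the superscripts $0$. Under component $j$, the vector $W=(\rho_jY-X^T\phi_j,\ \Sigma^{-1/2}X)$ is standard normal in $\R^{p+1}$. We number its coordinates from $0$. Then $\rho_lY-X^T\phi_l=\langle v_l,W\rangle$, where
\[
v_l=\big(\sigma_j,\ \Sigma^{1/2}(\beta_j-\beta_l)\big)/\sigma_l,\qquad v_j=\mathbf e_0,\qquad
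d_l:=\|v_l-\mathbf e_0\|=D(l,j)/\sigma_l .
\]
Put $a_l=\pi_l\rho_l/(\pi_j\rho_j)$ and $H(w)=\sum_l\pm a_le^{-\langle v_l,w\rangle^2/2}$, with sign $+$ for fitted and $-$ for true components. Then
\begin{equation}\label{eq:H}
(f_\theta-f_0)/(\pi_jg_j)=H(W)\,e^{W_0^2/2}.
\end{equation}

\emph{Step 1: the clusters.} Let $\kappa\le1/4$ be a small constant, chosen in Step 3. One of the $k+1$ intervals $(\delta\kappa^{m+1},\delta\kappa^m]$, $0\le m\le k$, contains no $d_r$ of a fitted component. Call it $(d,d/\kappa]$, and let $\mathcal C_j$ consist of the fitted $r$ with $d_r\le d$. By Condition 2, every $l\notin\mathcal C_j$ other than the true component $j$ has $d_l\ge d/\kappa$. We call these indices \emph{outer}.

The clusters are disjoint. Indeed, $r\in\mathcal C_i\cap\mathcal C_j$ would imply $\sigma_j\ge3\sigma_r/4$ and $D(i,j)\le\delta\sigma_r/2<\delta\sigma_j$. Put $b=\sum_{r\in\mathcal C_j}a_r(v_r-\mathbf e_0)$.

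\emph{Step 2: a ray on which $H$ is small.} Assume $h_j\le1$. Under component $j$, Condition 3 implies that $\tau_j\ge\delta/2$ with probability at least $\delta/2$. Since $\pi_jg_j\le f_0$, we have $\int(\sqrt{f_\theta/f_0}-1)^2g_j\le h_j^2$. So $|f_\theta/f_0-1|\le Ch_j$ with probability at least $1-\delta/4$. By \eqref{eq:H}, there is a constant $C_1$ such that $|H(W)|\le C_1h_j$ with probability at least $\delta/4$.

Project $W$ onto a $2k$-dimensional subspace containing all $v_l$. Write the projection as $\sqrt U\,\omega$, where $U\sim\chi^2_{2k}$ is independent of the uniform direction $\omega$. For a set of directions of measure at least $\delta/8$, the event $|H(\sqrt U\omega)|\le C_1h_j$ has conditional probability at least $\delta/8$. For a small constant $\eta=\eta(k,\delta)>0$, we can choose $\omega$ in this set so that
\begin{equation}\label{eq:anti}
|\langle u,\omega\rangle|\ge\eta\|u\|\quad\text{for }u=\mathbf e_0,\ u=b\text{ and all }u=v_l\pm\mathbf e_0 .
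\end{equation}
This is possible because each of these at most $4k+2$ requirements fails on a set whose measure tends to zero with $\eta$.

Let $q_l=\langle v_l,\omega\rangle^2/2$, so that $H(\sqrt t\omega)=\sum_l\pm a_le^{-tq_l}$. Choose a constant $T$ with $\mathbb P(U>T)\le\delta/16$. The density of $U$ is at most $1/2$, so the set
\[
\{t\in[0,T]:|H(\sqrt t\omega)|\le C_1h_j\}
\]
has length at least $\delta/8$. A real exponential sum with $2k+1$ terms either vanishes identically or has at most $2k$ real zeros. The set is thus a union of at most $4k+1$ intervals. It therefore contains points $t_0+m\Delta$, $0\le m\le2k+1$, where $\Delta=\delta/\{8(4k+1)(2k+1)\}$.

Put $z_l=e^{-\Delta q_l}$ and note that $q_j\le1/2$. Taking linear combinations of the values at these points gives, for every polynomial $P(z)=\sum_{m\le2k+1}P_mz^m$,
\begin{equation}\label{eq:prony}
\Big|\sum_l\pm a_le^{-t_0(q_l-q_j)}P(z_l)\Big|\le Ch_j\sum_m|P_m| .
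\end{equation}

\emph{Step 3: removing the outer components.} We have $2(q_l-q_j)=\langle v_l-\mathbf e_0,\omega\rangle\langle v_l+\mathbf e_0,\omega\rangle$ and $1\le\|v_l+\mathbf e_0\|\le2+d_l$. By \eqref{eq:anti},
\[
c\min\{d_l,1\}\le|z_l-z_j|\le Cd_l,
\]
with constants independent of $\kappa$. Choose $\kappa$ so small that $|z_r-z_j|\le|z_l-z_j|/2$ for all $r\in\mathcal C_j$ and all outer $l$. The polynomial
\[
Q(z)=\prod_{l\text{ outer}}\frac{z-z_l}{z_j-z_l}
\]
has degree at most $2k-1$ and coefficients bounded by $C$. It satisfies $Q(z_j)=1$, and $Q(z_r)\ge2^{-2k}$ for $r\in\mathcal C_j$. Let $\chi(q)=e^{-t_0(q-q_j)}Q(e^{-\Delta q})$. Applying \eqref{eq:prony} to $Q(z)(z-z_j)^m$ gives
\[
\Big|\sum_{r\in\mathcal C_j}a_r\chi(q_r)(z_r-z_j)^m-1_{\{m=0\}}\Big|\le Ch_j,\qquad m=0,1,2 .
\]
The case $m=2$ yields $\sum_{\mathcal C_j}a_rd_r^2\le Ch_j$. On the cluster, $q_r-q_j=\omega_0\langle v_r-\mathbf e_0,\omega\rangle+O(d_r^2)$, and the first two derivatives of $\chi$ are bounded on $|q-q_j|\le1$. By Taylor's formula, the case $m=1$ gives $\Delta z_j|\omega_0\langle b,\omega\rangle|\le Ch_j$. Hence $\|b\|\le Ch_j$ by \eqref{eq:anti}. The case $m=0$ then gives $|\sum_{\mathcal C_j}a_r-1|\le Ch_j$, which bounds the second term of the lemma.

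Write $v_r=(v_{r,0},v_r')$. Then
\[
\frac{\pi_r}{\pi_j}=\frac{a_r}{v_{r,0}},\qquad
\frac{\pi_r}{\pi_j}\phi_r=a_r\phi_j-a_r\Sigma^{-1/2}\frac{v'_r}{v_{r,0}} .
\]
On the cluster, $1/v_{r,0}=1-(v_{r,0}-1)+O(d_r^2)$ and $v_r'/v_{r,0}=v_r'+O(d_r^2)$. Summing over $\mathcal C_j$ and using Condition 1 bounds the other two terms. \qed

\subsection{Proofs of Theorem \ref{th:oracle} and Remark \ref{rem:balanced}}

Work on the event of Theorem \ref{th:process}, and write $h=h(\theta)$. By \eqref{eq:basic},
\begin{equation}\label{eq:main}
\tfrac12h^2+\lambda\pen_{S^c}(\theta)\le16\sum_r\psi_r+\lambda\{\pen(\theta_0)-\pen_S(\theta)\}+C\eps_n .
\end{equation}

\emph{The noise term.} Put $B_r=\lambda\pi_r^\gamma\|\phi_{r,S^c}\|_1$. If $\gamma\le1/2$, then $B_r\ge32\psi_r$. If $\gamma>1/2$, then $\lambda=\lambda_0\pi_*^{1/2-\gamma}$, and the two entries in the definition of $\psi_r$ give
\[
B_r\ge(\pi_r/\pi_*)^{\gamma-1/2}\psi_r,\qquad B_r\ge(\pi_r/\pi_*)^{\gamma-1}\pi_*^{-1/2}\psi_r^{3/2}.
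\]
With $K_\gamma=32^{2/(2\gamma-1)}$, it follows that
\begin{equation}\label{eq:cases}
B_r\ge32\psi_r\ \text{ if }\pi_r\ge K_\gamma\pi_*,\qquad
B_r\ge c\,\pi_*^{-1/2}\psi_r^{3/2}\ \text{ otherwise}.
\end{equation}
Since $\sup_{x\ge0}(16x-c\pi_*^{-1/2}x^{3/2})\le C\pi_*$, we have $16\psi_r\le B_r/2+C\pi_*$ in all cases.

\emph{The bias term.} If $h_j\le c$, Lemma \ref{lem:margin} shows that $\Pi_j=\sum_{r\in\mathcal C_j}\pi_r$ equals $\pi_j^0(1+O(h_j))$ and is positive. On the cluster, $\pi_r^\gamma\ge\Pi_j^{\gamma-1}\pi_r$. Together with $\|\phi_j^0\|_1\le\sqrt s/\delta$, the lemma gives
\[
\sum_{r\in\mathcal C_j}\pi_r^\gamma\|\phi_{r,S}\|_1
\ge\Pi_j^{\gamma-1}\Big\|\sum_{r\in\mathcal C_j}\pi_r\phi_{r,S}\Big\|_1
\ge(\pi_j^0)^\gamma\big(\|\phi_j^0\|_1-C\sqrt s\,h_j\big).
\]
If $h_j>c$, we bound the left side from below by zero. As the clusters are disjoint,
\begin{equation}\label{eq:bias}
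\pen(\theta_0)-\pen_S(\theta)\le C\sqrt s\sum_j(\pi_j^0)^\gamma\min\{1,h_j\}\le C\sqrt s\,h^{\min\{2\gamma,1\}} .
\end{equation}
The last step uses $\min\{1,h_j\}\le h_j^{2\gamma}$ when $\gamma\le1/2$, and $(\pi_j^0)^{\gamma-1/2}\le1$ otherwise.

Young's inequality bounds $C\lambda\sqrt s\,h^{\min\{2\gamma,1\}}$ by $h^2/4+C(s\lambda^2)^{1/(2-2\gamma)}$ if $\gamma\le1/2$, and by $h^2/4+Cs\lambda^2$ otherwise. Insert these bounds in \eqref{eq:main}. The term $C\eps_n$ is absorbed because $\eps_n\le\min\{1,s\lambda^2\}$. This proves the theorem.

For the remark, the middle expression in \eqref{eq:bias} is at most $C\sqrt{s/\pi_{\min}}\,h$, which settles $\gamma\le1/2$. For $\gamma>1/2$, take $\lambda/\lambda_0$ to be a large constant. Then $\pi_*$, and by the theorem also $h^2$ for large $n$, is below any given multiple of $\pi_{\min}$. By Lemma \ref{lem:margin} the $k$ clusters are singletons, and all fitted weights exceed $\pi_{\min}/2\ge K_\gamma\pi_*$. Only the first case of \eqref{eq:cases} occurs, so the term $\pi_*$ drops out. \qed

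\section{Proofs for Section \ref{sec:lower}}

\subsection{Two properties of Gaussian matrices}

Let $\bx$ be the $n\times p$ design matrix. We use its $\ell_1$-quotient property (Wojtaszczyk, 2010; Foucart and Rauhut, 2013, Chapter 11). It states that if $p\ge2n$, then with probability at least $1-e^{-cn}$ every $z\in\R^n$ equals $\bx b$ for some $b$ with $\|b\|_1\le C\|z\|/\sqrt{\log(ep/n)}$. Since $p\ge n^2$,
\begin{equation}\label{eq:quot}
\text{every }z\in\R^n\text{ equals }\bx b\text{ for some }b\text{ with }\|b\|_1\le C\|z\|/\sqrt{\log p}.
\end{equation}

We also use the standard fact that an $m\times p$ standard Gaussian matrix $Z$ satisfies, with probability at least $1-1/p$,
\begin{equation}\label{eq:upper}
\|Zb\|\le C\big(\sqrt m\,\|b\|+\sqrt{\log p}\,\|b\|_1\big)\quad\text{for all }b\in\R^p .
\end{equation}
To see this, let $q=\lceil m/\log p\rceil$. By Gaussian concentration and a union bound, all submatrices with $q$ columns have norm at most $\sqrt m+\sqrt q+2\sqrt{q\log p}\le4\sqrt{q\log p}$. Split $b$ into blocks of $q$ coordinates in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $\|b\|+\|b\|_1/\sqrt q$, and \eqref{eq:upper} follows.

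\subsection{Proof of Theorem \ref{th:window}}\label{app:window}

For $\theta^\alpha$ with $\alpha\le1/(2k)$ and $\delta=1/(2k^2)$, Conditions 1 and 2 are immediate. Moreover $1/k\le\pi_j^0\rho_j^0\le1$, so $f_0\le kG(0)$. An observation from component $j$ with standardized error $\xi$ therefore has $\tau_j^0\ge e^{-\xi^2/2}/k^2$. Since $\E e^{-\xi^2/2}>1/2$, Condition 3 holds.

\emph{Step 1: the event.} Let $K\ge1$ be a constant chosen in Step 4, and take $\alpha_0\le1/K$ sufficiently small. The constants that appear before $K$ is chosen do not depend on $K$. Put
\[
E_i=Y_i-X_i^T\phi^*,\qquad \mathcal I=\{i:|Y_i|\le K\alpha,\ |X_i^T\phi^*|\le1\}.
\]
With probability tending to one, the following statements hold.
\begin{enumerate}
\item[(a)] The matrix $\bx$ satisfies \eqref{eq:quot}, and \eqref{eq:upper} with $m=n$.
\item[(b)] $cKn\alpha\le|\mathcal I|\le CKn\alpha$, and the submatrix $\bx_{\mathcal I}$ satisfies \eqref{eq:upper} with $m=|\mathcal I|$.
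\item[(c)] $\#\{i:|Y_i|\le t\}\le C_2nt$ for all $t\ge\alpha$, where $C_2$ is a constant.
\item[(d)] $\|Y\|^2\le Cn$, $\ \sum_iE_i^8\le Cn$ and $n^{-1}\sum_iE_i^2\ge1-\sqrt\alpha$.
\end{enumerate}
Indeed, $f_0$ is bounded above everywhere and bounded below where $|y|\le1$ and $|x^T\phi^*|\le1$. The counts in (b) and (c) thus follow from Chernoff's bound, applied in (c) at $t=\alpha,2\alpha,4\alpha,\dots$. Statement (d) follows from Chebyshev's inequality, since $\E E_i^2\ge1-k\alpha$ and $n\alpha\to\infty$.

For the matrix bound in (b), condition on all $Y_i$ and $U_i=X_i^T\phi^*$. Then $b\mapsto\bx_{\mathcal I}b$ is distributed as $b\mapsto Zb+(U_{\mathcal I}-Z\phi^*)\langle\phi^*,b\rangle$, with $Z$ standard Gaussian. Moreover $\|U_{\mathcal I}-Z\phi^*\|\le3|\mathcal I|^{1/2}$ with probability tending to one.

The event does not depend on $\lambda$, and the rest of the proof is deterministic.

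\emph{Step 2: a minimizer and its stationarity equations.} Suppose that a minimizing sequence has $\liminf h^2<c\alpha$, with $c$ small. Along a subsequence, the $k$ clusters of Lemma \ref{lem:margin} are nonempty, and hence singletons. After relabeling,
\begin{equation}\label{eq:close}
\Big|\frac{\pi_r}{\pi_r^0}-1\Big|+\Big|\frac{\rho_r}{\rho_r^0}-1\Big|+\|\phi_r-\phi^*\|\le\frac12\sqrt{\alpha/\pi_r^0}\le\frac12\qquad(r\le k).
\end{equation}
These inequalities define a compact subset of $\Theta_k$. By continuity, $M$ has a global minimizer $\theta$ that satisfies \eqref{eq:close}. For this $\theta$, define
\begin{gather*}
e_{ir}=\rho_rY_i-X_i^T\phi_r,\qquad
\tau_{ir}=\frac{\pi_r\rho_rG(e_{ir})}{f_\theta(X_i,Y_i)},\qquad
\|z\|_{(r)}^2=\frac1n\sum_i\tau_{ir}z_i^2,\\
w_r=\frac1n\sum_i\tau_{ir},\qquad R_r=\|e_r\|_{(r)}^2,\qquad P_r=\lambda\pi_r^\gamma\|\phi_r\|_1 .
\end{gather*}
From \eqref{eq:close} we obtain
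\begin{equation}\label{eq:heights}
\|\phi_r\|_1\ge\sqrt s/2,\qquad\|\phi_r\|\le2,\qquad c\le\pi_r\rho_r\le C,\qquad f_\theta\le C,\qquad\tau_{ir}\ge ce^{-e_{ir}^2/2}.
\end{equation}
Differentiating $M$ along the ray $t(\rho_r,\phi_r)$, along the simplex of weights, and in $\rho_r$ gives, respectively,
\begin{equation}\label{eq:stat}
w_r=R_r+P_r,\qquad w_r=\mu\pi_r+\gamma P_r,\qquad w_r=\frac{\rho_r}n\sum_i\tau_{ir}e_{ir}Y_i,
\end{equation}
where $\mu=1-\gamma\sum_rP_r\le1$. In particular,
\begin{equation}\label{eq:wP}
P_r\le w_r,\qquad(1-\gamma)w_r\le\pi_r .
\end{equation}
The optimality condition for $\phi_r$ gives $\|\bx^Tz\|_\infty\le n\lambda\pi_r^\gamma$ for $z=(\tau_{ir}e_{ir})_i$. Write $z=\bx b$ as in \eqref{eq:quot}. Then $\|z\|^2\le\|\bx^Tz\|_\infty\|b\|_1$, and so
\begin{equation}\label{eq:kkt}
\frac1n\sum_i\tau_{ir}^2e_{ir}^2\le C(\lambda/\lambda_0)^2\pi_r^{2\gamma}.
\end{equation}
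The last equation of \eqref{eq:stat}, the Cauchy--Schwarz inequality and (d) now give
\begin{equation}\label{eq:w1}
w_1\le C\lambda/\lambda_0,\qquad w_1\le C\sqrt{R_1}.
\end{equation}

\emph{Step 3: the case $\gamma\le1/2$.} By \eqref{eq:wP}, $P_r\le w_r\le C\alpha$ for $r\ge2$. Thus $w_1\ge1/2$, and \eqref{eq:w1} gives $\lambda\ge c\lambda_0$. Also $c\lambda\alpha^\gamma\sqrt s\le P_2\le C\alpha$. These are the two asserted bounds.

From now on $\gamma>1/2$, and we put $u=(\lambda/\lambda_0)\alpha^{\gamma-1/2}$. The asserted lower bound on $\lambda$ is $u\ge c$.

\emph{Step 4: the lower bound for $1/2<\gamma<1$.} We let component $2$ interpolate the points in $\mathcal I$. By \eqref{eq:quot}, choose $b$ with $X_i^Tb=e_{i2}1_{\{i\in\mathcal I\}}$ for all $i$, and replace $\phi_2$ by $\phi_2+b$. The residuals in $\mathcal I$ become zero and the others do not change, so no term of the log-likelihood decreases.

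By \eqref{eq:heights}, each $i\in\mathcal I$ with $|e_{i2}|>1$ gains at least a constant. By \eqref{eq:heights} and \eqref{eq:wP}, at most $Cnw_2\le Cn\alpha$ points have $|e_{i2}|\le1$. The average log-likelihood therefore increases by at least $(cK-C)\alpha$.

On the other hand, (b) and $\rho_2\le C/\alpha$ give
\[
\Big(\sum_{i\in\mathcal I}e_{i2}^2\Big)^{1/2}\le\rho_2\|Y_{\mathcal I}\|+\|\bx_{\mathcal I}\phi_2\|\le CK^{3/2}\sqrt{n\alpha}+C\sqrt{\log p}\,\|\phi_2\|_1 .
\]
So the penalty term increases by at most $\lambda\pi_2^\gamma\|b\|_1\le CK^{3/2}u\alpha+CP_2$, and $P_2\le C\alpha$ by \eqref{eq:wP}. Since $\theta$ is a global minimizer, $cK\le C+CK^{3/2}u$. Choosing $K$ large gives $u\ge c$.

\emph{Step 5: the lower bound for $\gamma=1$.} Here \eqref{eq:wP} does not bound $w_2$, and we use a second-order condition instead.

By \eqref{eq:wP} and \eqref{eq:w1}, $\lambda_0\|\phi_1\|_1\le C$. Then (a) and (d) give $\sum_ie_{i1}^2\le Cn$, so at least half of the $|e_{i1}|$ are bounded by a constant. By \eqref{eq:heights} we get $w_1\ge c$, and by \eqref{eq:w1} we get $R_1\ge c$. For $\gamma=1$, equations \eqref{eq:stat} give $R_r=\mu\pi_r$. Hence $\mu\ge c$ and $c\alpha\le R_2\le C\alpha$.

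Replace $(\pi_2,\rho_2,\phi_2)$ by $(e^t\pi_2,e^{-t}\rho_2,e^{-t}\phi_2)$, and divide all weights by $Z_t=1+(e^t-1)\pi_2$. Up to an additive constant, the criterion becomes
\[
-\frac1n\sum_i\log\Big[1-\tau_{i2}+\tau_{i2}\exp\big\{(1-e^{-2t})e_{i2}^2/2\big\}\Big]+\log Z_t+\frac{\sum_rP_r}{Z_t}.
\]
Its second derivative at $t=0$ is nonnegative. Since $\sum_rP_r\le1$, this yields
\[
\frac1n\sum_i\tau_{i2}(1-\tau_{i2})e_{i2}^4\le2R_2+C\pi_2\le C\alpha .
\]
In $R_2$, write $\tau=\tau^2+\tau(1-\tau)$ and split the second part at $|e_{i2}|=T$. Using \eqref{eq:heights} below $T$, the last display above $T$, and then \eqref{eq:kkt}, we find
\[
c\alpha\le R_2\le Ce^{T^2/2}\,\frac1n\sum_i\tau_{i2}^2e_{i2}^2+\frac{C\alpha}{T^2}
\le Ce^{T^2/2}u^2\alpha+\frac{C\alpha}{T^2}.
\]
Taking $T$ to be a large constant gives $u\ge c$.

\emph{Step 6: the upper bound for $1/2<\gamma\le1$.} We first show that the rare components are responsible for few observations. Let $r\ge2$. Since $u\ge c$ and $P_r\le w_r$, we have $\lambda_0\|\phi_r\|_1\le Cw_r/\sqrt\alpha$. By (a) and $R_r\le1$,
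\[
\rho_r\|Y\|_{(r)}\le\sqrt{R_r}+\|\bx\phi_r\|/\sqrt n\le C+Cw_r/\sqrt\alpha .
\]
If $w_r\ge2C_2\alpha$, then (c) with $t=w_r/(2C_2)$ gives $\|Y\|_{(r)}^2\ge t^2w_r/2$. As $\rho_r\ge c/\alpha$, we then have $w_r^{3/2}\le C\alpha+C\sqrt\alpha\,w_r$. In all cases $w_r\le C\alpha^{2/3}$, and so $1-w_1\le C\alpha^{2/3}$.

By H\"older's inequality and (d),
\[
n^{-1}\sum_i(1-\tau_{i1})E_i^2\le C(1-w_1)^{3/4}\le C\sqrt\alpha .
\]
Hence $\|E\|_{(1)}\ge1-C\sqrt\alpha$. Next, $e_1-E=(\rho_1-1)Y-\bx(\phi_1-\phi^*)$, and $\|\phi_1-\phi^*\|_1\le3\|\phi_1\|_1$ by \eqref{eq:heights}. Therefore (a), (d) and \eqref{eq:close} give
\[
\|e_1-E\|_{(1)}\le C\sqrt\alpha+C(\lambda_0/\lambda)P_1 .
\]
The first equation of \eqref{eq:stat} now yields
\[
P_1\le1-R_1\le2(1-\sqrt{R_1})\le C\sqrt\alpha+C(\lambda_0/\lambda)P_1 .
\]
Since $\lambda_0/\lambda\le C\alpha_0^{\gamma-1/2}$, the last term is at most $P_1/2$ when $\alpha_0$ is small. We conclude that $c\lambda\sqrt s\le P_1\le C\sqrt\alpha$. \qed

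\subsection{Proofs of Corollaries \ref{cor:rate} and \ref{cor:incons}}

Corollary \ref{cor:rate}(i) follows from Theorem \ref{th:oracle}. For $\gamma>1/2$, the stated $\lambda$ makes both $s\lambda^2$ and $\pi_*$ of order $\eps_{n,\gamma}$.

The range in Theorem \ref{th:window} is nonempty only if $\sqrt{\eps_n}\le C\alpha^{\max\{\gamma,1-\gamma\}}$. Let $\alpha$ be a sufficiently small multiple of $\eps_{n,\gamma}$. Then the range is empty, $\alpha\to0$, and $n\alpha\ge cs\log p\to\infty$. This proves (ii).

For Corollary \ref{cor:incons}, take $s=1$ and fix $\alpha\le\alpha_0$ so small that $c\alpha^{1/2-\gamma}>A$. \qed

\subsection{Proof of Proposition \ref{prop:noise}}

Let $\alpha=\kappa\pi_*$ for a small constant $\kappa$, and let $\mathcal I=\{i:|Y_i|\le\alpha\}$. Since $n\alpha\to\infty$, we have $0.6n\alpha\le|\mathcal I|\le n\alpha$ with probability tending to one. By \eqref{eq:quot}, there is a $b$ with $X_i^Tb=Y_i1_{\{i\in\mathcal I\}}$ for all $i$ and $\|b\|_1\le C\alpha^{3/2}/\lambda_0$.

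Let $\theta'$ mix $f_0$ with a component that has $\pi=\sigma=\alpha/10$ and $\beta=b$. On $\mathcal I$, this component contributes $G(0)\ge f_0$. Hence
\[
L(f_{\theta'})\ge\log(1-\alpha/10)+0.6\,\alpha\log2\ge\alpha/4 .
\]
Also $\lambda\pen(\theta')\le C(\lambda/\lambda_0)\alpha^{\gamma+1/2}=C\kappa^{\gamma-1/2}\alpha$, which is at most $\alpha/8$ for small $\kappa$. Every near-minimizer therefore satisfies $L(f_\theta)-\lambda\pen(\theta)\ge\alpha/8-\lambda_0^2$.

Apply Theorem \ref{th:process} with $S=\emptyset$. Since $\lambda_0^2=o(\pi_*)$, some component has $16\psi_r-B_r\ge c\pi_*$, where $B_r=\lambda\pi_r^\gamma\|\phi_r\|_1$. By \eqref{eq:cases}, this component has $\pi_r<K_\gamma\pi_*$ and $B_r\ge c\pi_*^{-1/2}\psi_r^{3/2}\ge c\pi_*$. \qed

\section*{References}
\small

Barron, A.R. and Cover, T.M. (1991). Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory} 37, 1034--1054.

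Barron, A.R., Huang, C., Li, J.Q. and Luo, X. (2008). The MDL principle, penalized likelihoods, and statistical risk. In \emph{Festschrift for Jorma Rissanen}.

Bellec, P.C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

Chatterjee, S. and Barron, A.R. (2014). Information theory of penalized likelihoods and its statistical implications. arXiv:1401.6714.

Devijver, E. (2015). An $\ell_1$-oracle inequality for the Lasso in finite mixture of multivariate Gaussian regression models. \emph{ESAIM Probab. Stat.} 19. arXiv:1410.4682.

Do, D., Do, L. and Nguyen, X. (2022). Strong identifiability and parameter learning in regression with heterogeneous response. arXiv:2212.04091.

Foucart, S. and Rauhut, H. (2013). \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser.

Khalili, A. and Chen, J. (2007). Variable selection in finite mixture of regression models. \emph{J. Amer. Statist. Assoc.} 102, 1025--1038.

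Khalili, A., Liu, P., Nguyen, H. and Ho, N. (2026). Joint estimation and feature selection in overspecified finite mixture of regressions. arXiv:2610.22851.

Meynet, C. (2013). An $\ell_1$-oracle inequality for the Lasso in finite mixture Gaussian regression models. \emph{ESAIM Probab. Stat.} 17, 650--671.

Nguyen, T., Nguyen, H.D., Chamroukhi, F. and McLachlan, G.J. (2020). Non-asymptotic oracle inequalities for the Lasso in high-dimensional mixture of experts. arXiv:2009.10622.

Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, \'Ecole Polytechnique.

Raskutti, G., Wainwright, M.J. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. \emph{IEEE Trans. Inform. Theory} 57, 6976--6994.

St\"adler, N., B\"uhlmann, P. and van de Geer, S. (2010). $\ell_1$-penalization for mixture regression models. \emph{TEST} 19, 209--256. arXiv:1202.6046.

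St\"adler, N. and Mukherjee, S. (2013). Penalized estimation in high-dimensional hidden Markov models with state-specific graphical models. \emph{Ann. Appl. Stat.} 7, 2157--2179.

Sun, T. and Zhang, C.-H. (2010). Comments on: $\ell_1$-penalization for mixture regression models. \emph{TEST} 19, 270--275.

van de Geer, S. (2013). Generic chaining and the $\ell_1$-penalty. \emph{J. Statist. Plann. Inference} 143. arXiv:1205.3703.

Wang, N., Zhang, X. and Mai, Q. (2023). Statistical analysis for a penalized EM algorithm in high-dimensional mixture linear regression model. arXiv:2307.11405.

Wojtaszczyk, P. (2010). Stability and instance optimality for Gaussian measurements in compressed sensing. \emph{Found. Comput. Math.} 10, 1--13.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48, 1981--2007.

\end{document}
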